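# Incompatible Likelihoods for Flow Matching on Manifolds: Sharp Flow Error and Linear Sampling Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A flow matching model trained with a misspecified likelihood can learn the wrong velocity even with unlimited data. Ng, Batzolis and Girolami bound this error by the square root of a $\chi^2$ misfit, times the residual of the conditional velocity against the model score. We show that the residual can also be taken against the score of the conditional path. The price is a term linear in the KL misfit and a term proportional to its gradient, which also contributes only linearly against any test field. The bound holds for arbitrary likelihood classes, and under a nondegeneracy condition its leading constant is the exact worst case. On heat-kernel paths, the square-root term disappears for every likelihood class, compatible or not. On any closed manifold, the stochastic sampler then has total variation error at most $3\mathcal L$ at the population optimum, where $\mathcal L$ is a weighted KL misfit. The standard argument gives $\sqrt{\mathcal L/2}$, and the linear rate is optimal. For geodesic paths from a uniform base on tori, spheres and products of $\mathrm{SO}(3)$, we prove that no decoder or sampler can remove the square root.

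## 1 Introduction

Flow matching learns a velocity field that carries a base distribution to the data (Lipman et al., 2023; Chen and Lipman, 2024). Its variational form fits a likelihood to the posterior over endpoints and reads the velocity off the fit (Eijkelboom et al., 2024; Zaghen et al., 2026). Ng et al. (2026) call such an objective *compatible* when its population optimum gives the true marginal velocity. Their main theorem bounds the error of an incompatible likelihood by the square root of its misfit times a residual.

That theorem examines one point $x$ at a time. However, the posteriors at neighbouring points are reweightings of one another, and the same class is fitted to all of them. We use this to show that part of the flow error, and often its whole leading term, is determined by the spatial gradient of the misfit. A small function can have a much larger gradient, but that gradient averages out. Our contributions are:

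- We strengthen the residual bound of Ng et al. (2026) by regressing on the *path score* as well as the model score (Theorem 2). Their theorem is the case in which the new coefficient is zero. We need neither a parametrization nor finite $\chi^2$.
- We determine the worst tested flow error over all likelihoods, including its leading constant (Theorem 4). Among nondegenerate smooth paths with fully supported data, it is linear in the misfit exactly when the conditional velocity is affine in the path score. We call such paths *aligned*.
- We carry the linear rate to the generated distribution (Theorems 5 and 6). The total variation bound has universal constants, assumes no smoothness of the data or the learned field, and allows inexact optimization.
- We show that the linear rate is optimal, and that it fails for geodesic paths from a uniform base (Proposition 7).

**Table 1.** Comparison with earlier bounds.

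| Bound | Misfit | Residual taken against | Tested or sampling error on aligned paths |
|---|---|---|---|
| Eijkelboom et al. (2024), with Pinsker's inequality | KL | nothing | $O(\sqrt{\mathrm{KL}})$ |
| Ng et al. (2026) | $\chi^2$ | model score | $O(\sqrt{\chi^2})$ |
| This paper | KL | model and path scores | $O(\mathrm{KL})$ |

## 2 Preliminaries

**Conditional paths.** Let $M$ be a connected, complete Riemannian manifold without boundary. The endpoint $z=x_1$ lies in a standard Borel space $\mathcal Z$ and has law $p_1$. We fix a time $t$ and usually suppress it. Write $k(x\mid z)$ for the density of $x_t$ given $z$, $\rho$ for the density of $x_t$, and $p_x$ for the posterior of $z$ given $x_t=x$. The conditional velocity is $\psi_x(z)\in T_xM$ and the marginal velocity is $u(x)=\mathbb E_{p_x}\psi_x$.

A bare $\mathbb E$ and the norm $\|\cdot\|_2$ refer to the joint law of $(x_t,z)$. The norm $\|\cdot\|_\infty$ is a supremum over all free variables. All objects are assumed jointly measurable.

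**Likelihood classes.** A *class* $\mathcal Q$ is any set of probability measures on $\mathcal Z$. It may depend on $t$ but not on $x$, as when a network outputs the parameters of an endpoint likelihood. Appendix A.2 treats explicit dependence on $x$. A *fit* is a measurable map $x\mapsto q_x\in\mathcal Q$, and its velocity is $v(x)=\mathbb E_{q_x}\psi_x$. Set

$$
G(x)=\inf_{q\in\mathcal Q}\mathrm{KL}(p_x\|q),\qquad L=\mathbb E\,\mathrm{KL}(p_x\|q_x),\qquad L^*=\mathbb E\,G .
$$

Thus $L$ is the variational flow matching loss at time $t$, less its value at the true posterior. The fit is *optimal* if $L=L^*<\infty$.

**The earlier bound.** Suppose $\mathcal Q$ is parametric and the model score $s_x$ at the optimum has mean zero under both $p_x$ and $q_x$. Let $r_x$ be the residual of the least-squares fit of $\psi_x$ on $(1,s_x)$ under $q_x$. Assuming square integrability and finite $\chi^2$, Theorem 1 of Ng et al. (2026) gives

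$$
\|v(x)-u(x)\|\le\sqrt{\chi^2(p_x\|q_x)\,\|\mathbb E_{q_x}[r_x\otimes r_x]\|_{\rm op}} . \tag{1}
$$

**Regular and aligned paths.** Put

$$
a_x(z)=\nabla_x\log k(x\mid z),\qquad \sigma_x=a_x-\mathbb E_{p_x}a_x .
$$

We call $\sigma_x$ the *path score*. A path is *regular* if $k$ is positive and $C^2$ in $x$, and $a$, $\nabla_x^2k/k$ and $\psi$ are bounded on $C\times\mathcal Z$ for each compact $C\subseteq M$. It is *aligned* if, in addition,

$$
\psi_x(z)=B(x)a_x(z)+b_0(x)
$$

for a $C^1$ field of linear maps $B$ and a vector field $b_0$. Three examples are as follows.

- *Heat paths.* Let $M=\mathcal Z$ be closed. Let $k_t(\cdot\mid z)$ be the density at time $\tau_t$ of Brownian motion from $z$, with generator $\Delta/2$. Here $\tau$ is $C^1$, $\tau_1=0$ and $\beta_t=-\tau_t'>0$. Then $\psi=\frac12\beta_ta$, so the path is aligned for $t<1$.
- *Straight paths* from a standard Gaussian on $\mathbb R^d$, with bounded $\mathcal Z$. These are aligned for $0<t<1$, since $\psi=\frac{1-t}{t}a+\frac xt$.
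- *Geodesic paths* on a Hadamard manifold, with a smooth positive base density and bounded $\mathcal Z$. These are regular but need not be aligned.

Straight and geodesic paths use the independent coupling throughout.

## 3 Flow error of arbitrary likelihoods

### 3.1 A motivating example: a flow error that averages out

Take straight paths on $\mathbb R$ with $p_0=p_1=\mathcal N(0,1)$ and $t=\frac12$. Then $p_x=\mathcal N(x,\frac12)$, $\psi_x(z)=2(z-x)$ and $u=0$. The endpoints are unbounded, but everything can be computed from

$$
\mathrm{KL}(p_x\|\mathcal N(\mu,V))=\frac{(x-\mu)^2}{2V}+c(V),\qquad c(V)=\frac12\Big(\frac1{2V}-1+\log 2V\Big).
$$

For $0<h\le0.1$, let $g(\theta)=h^2(2+\cos(\theta/h))$. Define a smooth one-parameter class $q^\theta=\mathcal N(\mu_\theta,V_\theta)$ by

$$
c(V_\theta)+\tfrac12V_\theta\, g'(\theta)^2=g(\theta),\qquad \mu_\theta=\theta-V_\theta\, g'(\theta).
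$$

By monotonicity, the first equation has a unique root in $(\frac12,1)$, and $V_\theta=\frac12+O(h)$. The parabola $x\mapsto\mathrm{KL}(p_x\|q^\theta)$ is tangent to $g$ at $\theta$. It lies strictly above $g$ elsewhere, because $1/V_\theta>1\ge g''$. The unique optimum at $x$ is therefore $\theta=x$, so $G=g$ and

$$
v(x)-u(x)=2V_x\,h\sin(x/h)=-G'(x)+O(h^2).
$$

The misfit has order $h^2$ and the flow error has order $h$, so no bound on $|v-u|$ can beat the square root here. Yet integration by parts gives $\mathbb E[\xi\,(v-u)]=O(h^2)$ for every fixed $\xi\in C_c^1$.

### 3.2 The gradient of the misfit

The same cancellation occurs for every class. For probability measures with $\mathrm{KL}(p\|q)<\infty$, define the measure

$$
\kappa(p,q)=p\log(p/q)-p+q,
$$

using densities with respect to any dominating measure. It is nonnegative, and its total mass is $\mathrm{KL}(p\|q)$.

**Lemma 1.** *Let the path be regular and let $G$ be finite at some point. Then $G$ is finite and locally Lipschitz. If $G$ is differentiable at $x$ and $q\in\mathcal Q$ attains $G(x)$, then*

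$$
\mathbb E_q\sigma_x=-\nabla G(x)+\int\sigma_x\,\mathrm d\kappa(p_x,q). \tag{2}
$$

*Proof.* See Appendix A.1.

The last term has norm at most $\|\sigma_x\|_\infty G(x)$. Up to this term, the error in the score points towards regions where the likelihood fits better.

### 3.3 Bounding the flow error

Let $s_x$ be any vector-valued function with $\mathbb E_{p_x}s_x=\mathbb E_{q_x}s_x=0$. The model score qualifies in the setting of (1), and $s_x=0$ always does. For arbitrary linear maps $A(x),B(x)$ and vectors $b(x)$, define $r_x$ by

$$
\psi_x=A s_x+B\sigma_x+b+r_x. \tag{3}
$$

For a vector field $\eta$, write $\mathcal T\eta(x,z)=\operatorname{div}\eta(x)+\langle\eta(x),a_x(z)\rangle$. This operator depends on neither the data nor the likelihood.

**Theorem 2.** *Let the path be regular and the fit optimal. For almost every $x$,*

$$
\boxed{\begin{aligned}
\|v-u+B\nabla G\|\le\|B\sigma_x\|_\infty G+\min\Big\{&\sqrt{\chi^2(p_x\|q_x)\,\|\mathbb E_{q_x}[r_x\otimes r_x]\|_{\rm op}},\\
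&\sqrt{2G\,\|\mathbb E_{p_x}[r_x\otimes r_x]\|_{\rm op}}+\|r_x\|_\infty G\Big\}.
\end{aligned}} \tag{4}
$$

*If $B$ is $C^1$, with adjoint $B^\top$, then every compactly supported $C^1$ vector field $\xi$ satisfies*

$$
\boxed{\;|\mathbb E\langle\xi,v-u\rangle|\le\sqrt{2L}\,\|\langle\xi,r\rangle\|_2+\big(\|\langle\xi,r\rangle\|_\infty+\|\mathcal T(B^\top\xi)\|_\infty\big)L.\;} \tag{5}
$$

*A term with an infinite factor is read as $+\infty$. When $B=0$, regularity can be replaced by integrability of $\psi_x$ under $p_x$ and $q_x$, and $\mathcal Q$ may depend on $x$.*

*Proof.* See Appendix A.2.

Taking $B=0$ and the least-squares values of $A$ and $b$ recovers (1). Including $\sigma_x$ in the regression can only shrink the residual. On an aligned path we can take $r=0$ whatever the class, which leaves

$$
|\mathbb E\langle\xi,v-u\rangle|\le\|\mathcal T(B^\top\xi)\|_\infty\,L. \tag{6}
$$

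If the flow error is smooth, the pointwise exponent improves as well.

**Corollary 3.** *Let the path be aligned with $B=\alpha I$ for a constant $\alpha>0$, and let $q_y$ attain $G(y)<\infty$ at every $y$. On the ball of radius $h_0$ about $x$, suppose that $G\le\bar G$, $\|\sigma\|\le S$, and $v-u$ is $C^m$ with $\|\nabla^m(v-u)\|\le\Gamma$, where $m\ge1$. Then, with $C_m$ depending only on $m$,*

$$
\|v(x)-u(x)\|\le C_m\inf_{0<h\le h_0}\big[\alpha(h^{-1}+S)\bar G+\Gamma h^m\big].
$$

*Proof.* See Appendix A.2.

With the other constants fixed, the right side is $O(\bar G^{\,m/(m+1)})$ as $\bar G\to0$.

### 3.4 The worst case over all likelihoods

Fix the path, the data and a smooth field $\xi$. Let $\mathcal E_\xi(\delta)$ be the supremum of $|\mathbb E\langle\xi,v-u\rangle|$ over all classes and all optimal fits with $L\le\delta$. We consider two settings, both with $M=\mathcal Z$ closed.

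**(S) Nondegenerate smooth paths.** The functions $k>0$ and $\psi$ are smooth in $(x,z)$, the map $x\mapsto p_x$ is injective, and $I(x)=\mathbb E_{p_x}[\sigma_x\otimes\sigma_x]$ is invertible. Put

$$
r^\circ_x=\psi_x-u(x)-\mathbb E_{p_x}[\psi_x\otimes\sigma_x]\,I(x)^{-1}\sigma_x .
$$

**(U) Geodesic paths from a uniform base.** The manifold is a product of unit circles, unit spheres and copies of $\mathrm{SO}(3)$ with the rotation-angle metric. The data have a positive density and $0<t<1$. Put $r^\circ_x=\psi_x-u(x)$, where $\psi_x(z)=\log_x(z)/(1-t)$ for a fixed measurable branch of the logarithm.

**Theorem 4.** *In both settings, as $\delta\to0$,*

$$
\boxed{\;\mathcal E_\xi(\delta)=\sqrt{2\delta}\,\|\langle\xi,r^\circ\rangle\|_2+O(\delta).\;}
$$

*Classes with $\dim M$ parameters suffice for the lower bound. In setting (S), if $p_1$ has full support, then $\mathcal E_\xi(\delta)=O(\delta)$ for all $\xi$ if and only if the path is aligned.*

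*Proof.* See Appendix A.3.

## 4 Error in the generated distribution

**Deterministic sampling.** The error in an expectation under the learned flow is a time integral of tested flow errors. Hence (6) applies to it.

**Theorem 5.** *Let $M$ be closed. Let the path be aligned on $[t_0,t_1]$, with $a,\psi,B,\nabla B$ bounded uniformly in $t$. Suppose the fit is optimal at almost every time, and $t\mapsto v_t$ is continuous in $C^2$ with $\|v_t\|_{C^2}\le\Gamma$. If $\widehat X$ solves $\mathrm d\widehat X_t/\mathrm dt=v_t(\widehat X_t)$ with $\widehat X_{t_0}\sim\rho_{t_0}$, then for every $f\in C^2(M)$,*

$$
|\mathbb Ef(\widehat X_{t_1})-\mathbb Ef(x_{t_1})|\le C\|f\|_{C^2}\int_{t_0}^{t_1}L_t\,\mathrm dt .
$$

*The constant $C$ depends only on $M$, the path and $\Gamma$.*

*Proof.* See Appendix A.4.

**Stochastic sampling.** With noise in the sampler, no smoothness is needed. Take a heat path on a product $M=M_1\times\dots\times M_n$ of closed manifolds, where $n=1$ is allowed. Then $k=\prod_ik_i$.

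Each factor has its own class, which is fitted to the marginal posterior of $z_i$ given the whole of $x$. This is the mean-field construction of Eijkelboom et al. (2024). Write $L_{i,t}$ and $L^*_{i,t}$ for the corresponding misfits. Dependence between the factors of $z$ does not count towards them. The velocity has components $v_i=\frac12\beta_t\mathbb E_{q^i_x}a_i$, where $a_i=\nabla\log k_i$. Define

$$
w_{i,t}=\sup_{x_i,z_i}\max\Big\{\|a_i\|^2,\frac{\|\nabla^2k_i\|_{\rm op}}{k_i},\frac{|\Delta k_i|}{k_i}\Big\},\qquad
\mathcal L=\sum_i\int_0^1\beta_tw_{i,t}L_{i,t}\,\mathrm dt,
$$

and define $\mathcal L^*$ in the same way from $L^*_{i,t}$. The weights depend only on the path.

The sampler starts from $\rho_0$ and has generator $\frac12\beta_t\Delta+2\langle v_t,\nabla\rangle$. It outputs $\lim_{t\to1}\widehat X_t$, or an arbitrary point if the limit does not exist. Let $\widehat p_1$ be the law of the output, and let $\mathrm{TV}$ denote the largest difference between probabilities of a set. Girsanov's theorem and Pinsker's inequality give $\mathrm{TV}(\widehat p_1,p_1)\le\sqrt{\mathcal L/2}$.

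**Theorem 6.** *Take any data distribution, any likelihood classes and any fit with $\mathcal L<\infty$.*

*(i) If $\mathcal L=\mathcal L^*$, then*

$$
\boxed{\;\mathrm{TV}(\widehat p_1,p_1)\le3\,\mathcal L^*.\;}
$$

*(ii) In general, $\mathrm{TV}(\widehat p_1,p_1)\le17\,\mathcal L+5\sqrt{\mathcal L-\mathcal L^*}$.*

*(iii) Suppose instead that sampling stops at $t_1<1$ and the losses are integrated only over $[0,t_1]$. If $\mathcal L=\mathcal L^*<\infty$, then*

$$
W_1(\operatorname{law}\widehat X_{t_1},p_1)\le5\operatorname{diam}(M)\,\mathcal L^*+2\,\mathbb E\operatorname{dist}(x_{t_1},x_1).
$$

*Proof.* See Appendices A.5 and A.6.

Misspecification therefore enters linearly, and only the gap to the population optimum carries a square root. Starting from the uniform law adds at most its total variation distance from $\rho_0$ to the bounds in (i) and (ii).

**Lower bounds.** The exponent in Theorem 6 cannot be raised, and the choice of path matters.

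**Proposition 7.** *(i) For a heat path on a closed manifold of positive dimension, with uniform data, there are $c>0$ and a sequence of classes and optimal fits with $0<\mathcal L^*\to0$ and $\mathrm{TV}(\widehat p_1,p_1)\ge c\,\mathcal L^*$.*

*(ii) For the paths of setting (U), there are classes $\mathcal Q_t$, a smooth function $g$, and constants $c>0$ and $t_*<1$ with the following property. For each $0<\epsilon\le\frac12$, two smooth data distributions $p_1^\pm$ have the same unique optimal fit, with $v=0$ and $G\le4\epsilon^2$, at all $x$ and all $t\in(0,1)$. Yet*

$$
\mathbb E^+g(x_t)\ge c\epsilon,\qquad \mathbb E^-g(x_t)\le-c\epsilon\qquad(t_*\le t\le1).
$$

*Proof.* See Appendix A.7.

In (ii), any procedure that sees only the fit errs by at least $c\epsilon$ on one of the two distributions. On circles, spheres and $\mathrm{SO}(3)$ the heat kernel is radial, so the conditional velocity of the heat path is parallel to $\log_xz$. On these manifolds, the choice of speed along the geodesics is what separates the two rates.

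## 5 Limitations

The better exponent requires an aligned path. For the geodesic paths of setting (U), whose manifolds include all those in the experiments of Ng et al. (2026), we obtain a KL bound and its sharp constant, but the square root necessarily remains.

Our velocity is the mean under the fitted likelihood, as in (1). A different decoder adds its own error. Regularity requires bounded endpoints for Euclidean straight paths, and Theorem 5 needs a $C^2$ bound on the learned field.

The weights in Theorem 6 can grow like $\tau_t^{-2}$ near the data (see Hsu, 1999). The full loss may therefore be infinite, in which case only the early-stopping bound is informative. We do not analyse discretization, and we report no experiments.

## 6 Related work

The closest result is (1), and we take the decomposition against the model score from Ng et al. (2026). Related residual calculations appear in sensitivity analysis (Andrews et al., 2020) and variational inference (Plummer, 2026). Christensen and Connault (2023) compute worst cases over divergence balls under moment constraints. Bao et al. (2021) bound the bias of a variational score by the square root of a posterior KL divergence. Eijkelboom et al. (2024) bound the negative log-likelihood of the stochastic sampler by a weighted training loss, an approach that gives the square-root rate in total variation.

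Lemma 1 uses the envelope argument (Milgrom and Segal, 2002). For the reverse divergence $\mathrm{KL}(q\|p_x)$, its analogue is the familiar fact that an optimized variational free energy has the approximate mean as its gradient (Wainwright and Jordan, 2008). Likelihood training uses the forward divergence, and this produces the term involving $\kappa$. Our treatment of inexact optimization is similar in spirit to that of Błasiok et al. (2023), who derive calibration from near-optimality under transformations of a predictor's output. We transform its input.

Sampling guarantees usually start from a norm of the score or velocity error (Chen et al., 2023; Xu et al., 2026; Guan et al., 2026). Khelifa et al. (2026), Dupuis et al. (2026) and Giapitzakis et al. (2026) sharpen the path-space analysis of such errors. In particular, Khelifa et al. keep only the gradient component. That projection would retain our leading error, which is itself a gradient. Our gain comes from the fact that likelihood optimization makes its potential small.

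## 7 Conclusion

At the population optimum, the error of a likelihood in the direction of the path score is the negative gradient of its misfit, up to a linear term. This strengthens the residual bound and identifies the worst case over all likelihoods. On heat paths, every likelihood class generates a distribution whose error is linear in its misfit. On geodesic paths from a uniform base, the square root is unavoidable in general, so compatibility matters more there.

## Appendix A Proofs

**Organization of the appendix.** Sections A.1–A.3 prove the results on flow error. Sections A.4–A.6 prove the sampling bounds, and Section A.7 gives the lower bounds for sampling.

### A.1 The gradient identity

We begin with two standard inequalities.

First, if $p^U\propto e^Up$ with $U$ bounded, then

$$
\mathrm{KL}(p^U\|p)=\int_0^1s\operatorname{Var}_{p^{sU}}(U)\,\mathrm ds\le\tfrac12\|U\|_\infty^2. \tag{7}
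$$

Second, for bounded $g$ and $K=\mathrm{KL}(p\|q)$,

$$
|\mathbb E_qg-\mathbb E_pg|\le\sqrt{2K\,\mathbb E_pg^2}+\|g\|_\infty K. \tag{8}
$$

To see this, take $|y|<1$. The pointwise inequality $p\log\frac{p}{q(1-y)}-p+q(1-y)\ge0$ rearranges to

$$
y(q-p)\le\kappa(p,q)+p\,(-y-\log(1-y))\le\kappa(p,q)+\frac{p\,y^2}{2(1-|y|)}.
$$

Substitute $y=\pm g/(\|g\|_\infty+\mu)$ with $\mu>0$ and integrate. This bounds the left side of (8) by $(\|g\|_\infty+\mu)K+\mathbb E_pg^2/(2\mu)$. Optimizing over $\mu$ gives (8).

**Proof of Lemma 1.** Regularity permits differentiation under the integral. Hence $\rho$ is positive and $C^2$, with $\nabla\rho/\rho=\mathbb E_{p_x}a_x$ and $\nabla^2\rho/\rho=\mathbb E_{p_x}[\nabla^2k/k]$. On all of $\mathcal Z$, define

$$
\omega_{x,y}(z)=\frac{k(y\mid z)\,\rho(x)}{k(x\mid z)\,\rho(y)} .
$$

Then $p_y=\omega_{x,y}\,p_x$ and $\nabla_y\log\omega_{x,y}=\sigma_y$. Let $q$ satisfy $\mathrm{KL}(p_x\|q)<\infty$, and put $\kappa=\kappa(p_x,q)$. Since

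$$
\int\omega_{x,y}\,\mathrm d\kappa=\mathbb E_{p_y}\log(p_x/q)-1+\mathbb E_q\omega_{x,y},
$$

we have the exact identity

$$
\mathrm{KL}(p_y\|q)=\int\omega_{x,y}\,\mathrm d\kappa+\mathrm{KL}(p_y\|p_x)-(\mathbb E_q-\mathbb E_{p_x})\,\omega_{x,y}. \tag{9}
$$

Locally, $|\log\omega_{x,y}|\le\delta:=C\operatorname{dist}(x,y)$ uniformly in $z$. By (7) and (9),

$$
\mathrm{KL}(p_y\|q)\le e^\delta\,\mathrm{KL}(p_x\|q)+\tfrac12\delta^2+\delta .
$$

Take the infimum over $q$, and then exchange $x$ and $y$. As $M$ is connected, $G$ is finite everywhere and locally Lipschitz.

Uniformly in $z$, we have $\omega_{x,y}=1+\langle\sigma_x,\log_xy\rangle+O(\operatorname{dist}(x,y)^2)$. By (7) and (9), the function $y\mapsto\mathrm{KL}(p_y\|q)$ is therefore differentiable at $x$, with gradient $\int\sigma_x\,\mathrm d\kappa-\mathbb E_q\sigma_x$. If $q$ attains $G(x)$, this function lies above $G$ and equals it at $x$. When $G$ is differentiable there, the two gradients agree, which is (2). ∎

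### A.2 The residual bound

**Proof of Theorem 2.** Write $\zeta(x)=\mathbb E_{q_x}\sigma_x$ and $\kappa_x=\kappa(p_x,q_x)$. By optimality and Rademacher's theorem, (2) holds with $q=q_x$ almost everywhere. Taking expectations in (3) gives

$$
v-u=B\zeta+(\mathbb E_{q_x}-\mathbb E_{p_x})r_x. \tag{10}
$$

By (2), $\|B\zeta+B\nabla G\|\le\|B\sigma_x\|_\infty G$. Pair the last term of (10) with a unit vector. Cauchy–Schwarz in $L^2(q_x)$ gives the first entry of the minimum in (4), as in Ng et al. (2026), and (8) gives the second.

Now let $\eta$ be a compactly supported $C^1$ field. Since $G$ is locally Lipschitz, integration by parts gives

$$
-\mathbb E\langle\eta,\nabla G\rangle=\mathbb E\big[G\,(\operatorname{div}\eta+\langle\eta,\nabla\log\rho\rangle)\big].
$$

The measure $\kappa_x$ has mass $G(x)$, and $\sigma_x+\nabla\log\rho=a_x$. Hence (2) yields

$$
\mathbb E\langle\eta,\zeta\rangle=\mathbb E\int\mathcal T\eta\,\mathrm d\kappa_x,\qquad\text{so}\qquad|\mathbb E\langle\eta,\zeta\rangle|\le\|\mathcal T\eta\|_\infty L. \tag{11}
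$$

Pair (10) with $\xi$ and take expectations. Apply (11) with $\eta=B^\top\xi$ to the first term. Apply (8) to the second, followed by Cauchy–Schwarz in $x$. This proves (5). When $B=0$, Lemma 1 is not used, which gives the last assertion. ∎

**Classes that depend on $x$.** Suppose the class at $x$ consists of the measures $q^\theta_x(\mathrm dz)=e^{\ell^\theta(x,z)}\mu^\theta(\mathrm dz)$. Assume $\ell^\theta$ is $C^1$ in $x$, with gradient bounded uniformly in $(\theta,z)$ and locally uniformly in $x$. Then

$$
\mathrm{KL}(p_y\|q^\theta_y)=\mathrm{KL}(p_y\|q^\theta_x)-\mathbb E_{p_y}[\ell^\theta(y,\cdot)-\ell^\theta(x,\cdot)].
$$

The last expectation is $O(\operatorname{dist}(x,y))$ uniformly in $\theta$, so $G$ remains locally Lipschitz. At $y=x$ this expectation has gradient $\mathbb E_{p_x}\lambda_x$, where $\lambda_x=\nabla_x\ell^\theta$. Normalization gives $\mathbb E_{q_x^\theta}\lambda_x=0$. At the optimal $\theta$, identity (2) thus holds with left side $(\mathbb E_{q_x}-\mathbb E_{p_x})(\sigma_x-\lambda_x)$. Theorem 2 follows with $r_x+B\lambda_x$ in place of $r_x$.

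**Proof of Corollary 3.** This is a Landau–Kolmogorov interpolation. Let $\gamma$ be a unit-speed geodesic with $\gamma(0)=x$, and put $F(s)=\langle(v-u)(\gamma(s)),\dot\gamma(s)\rangle$. On $(-h_0,h_0)$ we have $|F^{(m)}|\le\Gamma$. The last step in the proof of Lemma 1, applied to the Lipschitz function $G\circ\gamma$, gives

$$
|F+\alpha(G\circ\gamma)'|\le\alpha S\bar G\quad\text{for almost every }s\in(-h_0,h_0).
$$

Fix $\varphi\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,m-1$. Let $\varphi_h(s)=h^{-1}\varphi(s/h)$. Taylor's theorem gives $|F(0)-\int\varphi_hF|\le\|\varphi\|_1\Gamma h^m/m!$. Integration by parts gives

$$
\Big|\int\varphi_hF\Big|\le\alpha\big(h^{-1}\|\varphi'\|_1+S\|\varphi\|_1\big)\bar G.
$$

Add the two bounds and take the supremum over $\dot\gamma(0)$. ∎

### A.3 The worst case

**Proof of Theorem 4.** The upper bound is (5) with $A=0$, $b=u$ and $r=r^\circ$. We use the regression coefficient as $B$ in setting (S), and $B=0$ in setting (U).

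For the lower bound, put $g_y=\langle\xi(y),r_y^\circ\rangle$ and $V=\|g\|_2^2$. We may assume $V>0$. The function $g$ is bounded and $\mathbb E_{p_y}g_y=0$. For small $\epsilon>0$, consider the class

$$
\mathcal Q=\{q^y=(1+\epsilon g_y)\,p_y:\ y\in M\}.
$$

We claim that it has an optimal fit with $\|q_x-q^x\|_1=O(\epsilon^2)$, uniformly in $x$.

*Setting (S).* With $j(s)=s-\log(1+s)$,

$$
\mathrm{KL}(p_x\|q^y)=\mathrm{KL}(p_x\|p_y)-\epsilon\,\mathbb E_{p_x}g_y+\mathbb E_{p_x}j(\epsilon g_y).
$$

Write $d=\operatorname{dist}(x,y)$. We estimate the three terms in turn.

- The first is smooth, vanishes only on the diagonal, and has Hessian $I(x)$ in $y$ there. By compactness it is at least $cd^2$.
- The smooth function $x\mapsto\mathbb E_{p_x}g_y$ vanishes at $x=y$, and so does its gradient $\mathbb E_{p_y}[g_y\sigma_y]$. Hence $|\mathbb E_{p_x}g_y|\le Cd^2$.
- Since $j'(s)=O(s)$, we have $|j(\epsilon g_y)-j(\epsilon g_x)|\le C\epsilon^2d$.

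Consequently,

$$
\mathrm{KL}(p_x\|q^y)-\mathrm{KL}(p_x\|q^x)\ge(c-C\epsilon)d^2-C\epsilon^2d.
$$

Continuity and compactness provide a measurable minimizer $y(x)$, and the display forces $\operatorname{dist}(x,y(x))=O(\epsilon^2)$. The map $y\mapsto q^y$ is Lipschitz in total variation, uniformly for small $\epsilon$, so the claim follows.

*Setting (U).* Each factor has injectivity radius and diameter $\pi$. In each factor, $x_t=\exp_z((1-t)\log_zx_0)$ has a bounded radial density about $z$. This density is positive on the open ball of radius $R=\pi(1-t)$ and zero outside it. Thus $p_x$ is equivalent to volume on

$$
\Omega_x=\{z:\operatorname{dist}(x_i,z_i)<R\text{ for all }i\}.
$$

If $y_i\ne x_i$, there is a point $z_i$ with $\operatorname{dist}(x_i,z_i)<R<\operatorname{dist}(y_i,z_i)$. Indeed, take $z_i=x_i$ if $\operatorname{dist}(x_i,y_i)>R$. Otherwise, extend the geodesic from $y_i$ through $x_i$ to a length slightly above $R$. It follows that $\Omega_x\setminus\Omega_y$ has positive volume whenever $y\ne x$. So $\mathrm{KL}(p_x\|q^y)=\infty$ for $y\ne x$, and $q_x=q^x$.

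In both settings $\mathbb E[g\langle\xi,\psi\rangle]=V$. The claim therefore gives

$$
\mathbb E\langle\xi,v-u\rangle=\epsilon V+O(\epsilon^2),\qquad L\le\mathbb E\,j(\epsilon g)=\tfrac12\epsilon^2V+O(\epsilon^3).
$$

Choose $\epsilon=\sqrt{2\delta/V}-C'\delta$ with $C'$ large. For small $\delta$ we then have $L\le\delta$, and the error is $\sqrt{2\delta V}+O(\delta)$.

Finally, consider setting (S) with fully supported data. By continuity, the leading term vanishes for all $\xi$ exactly when $r^\circ$ vanishes identically. This is equivalent to alignment. ∎

### A.4 Deterministic sampling

**Proof of Theorem 5.** Let $\Phi_{t,t_1}$ be the flow of $v$, and put $\phi_t=f\circ\Phi_{t,t_1}$. Then $\partial_t\phi_t+\langle v_t,\nabla\phi_t\rangle=0$. Grönwall's inequality for the first two derivatives of the flow gives $\|\phi_t\|_{C^2}\le C(M,\Gamma)\|f\|_{C^2}$.

The continuity equation for $(\rho,u)$ gives $\frac{\mathrm d}{\mathrm dt}\mathbb E\phi_t(x_t)=\mathbb E\langle\nabla\phi_t,u_t-v_t\rangle$. Hence

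$$
\mathbb Ef(\widehat X_{t_1})-\mathbb Ef(x_{t_1})=\int_{t_0}^{t_1}\mathbb E\langle\nabla\phi_t,v_t-u_t\rangle\,\mathrm dt .
$$

Apply (6) with $\xi=\nabla\phi_t$. ∎

### A.5 Inexact optimization

The next lemma replaces (11) when the fit is not optimal.

**Lemma 8.** *Let $M$ be closed and the path regular, with $\|a\|^2\le w$ and $\|\nabla^2k\|_{\rm op}/k\le w$. Let $\xi$ be a $C^1$ field with $\|\nabla\xi\|_{\rm op}\le\Lambda$ and $|\mathcal T\xi|\le\Lambda$, where $\Lambda>0$. For any fit with $L<\infty$, the field $\zeta(x)=\mathbb E_{q_x}\sigma_x$ satisfies*

$$
|\mathbb E\langle\xi,\zeta\rangle|\le8\Lambda L+10\sqrt{w\,(L-L^*)\,\mathbb E\|\xi\|^2}.
$$

*Proof.* Let $\Phi_s$ be the flow of $\xi$, and take $0\le s\le h\le1/(4\Lambda)$. Put $y_s=\Phi_s(x)$, $\omega_s=\omega_{x,y_s}$ and $K=\mathrm{KL}(p_x\|q_x)$. Below, $\|\xi\|$ means $\|\xi(x)\|$.

*Change of variables.* By Liouville's formula,

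$$
\frac{k(y_s\mid z)\det D\Phi_s(x)}{k(x\mid z)}=\exp\int_0^s\mathcal T\xi(y_{s'},z)\,\mathrm ds'\in[e^{-s\Lambda},e^{s\Lambda}].
$$

Its mean under $p_x$ is $\rho(y_s)\det D\Phi_s(x)/\rho(x)$, which lies in the same interval. Therefore

$$
\omega_s\le e^{2s\Lambda},\qquad \mathbb E\,G(y_h)\ge e^{-h\Lambda}L^*.
$$

Also $\|\xi(y_s)\|\le e^{s\Lambda}\|\xi\|$. Applying (7) with $U=\log k(y_h\mid\cdot)-\log k(x\mid\cdot)$ gives

$$
\mathrm{KL}(p_{y_h}\|p_x)\le\tfrac12e^{1/2}wh^2\|\xi\|^2\le wh^2\|\xi\|^2.
$$

*Taylor expansion.* With $\bar a=\nabla\log\rho$, differentiation in $y$ gives

$$
\frac{\nabla\omega}{\omega}=\sigma,\qquad
\frac{\nabla^2\omega}{\omega}=\frac{\nabla^2k}{k}-\frac{\nabla^2\rho}{\rho}-\sigma\otimes\bar a-\bar a\otimes\sigma.
$$

These have norms at most $2\sqrt w$ and $6w$. Since $\ddot\omega_s=\nabla^2\omega(\xi,\xi)+\langle\nabla\omega,\nabla_\xi\xi\rangle$ at $y_s$, and $e^{4h\Lambda}\le3$,

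$$
|\ddot\omega_s|\le3\big(6w\|\xi\|^2+2\sqrt w\,\Lambda\|\xi\|\big).
$$

Use $\|p_x-q_x\|_1\le2$ on the first term and Pinsker's inequality $\|p_x-q_x\|_1\le\sqrt{2K}$ on the second. This gives

$$
\begin{aligned}
\big|(\mathbb E_{q_x}-\mathbb E_{p_x})\omega_h-h\langle\xi,\zeta\rangle\big|
&\le3h^2\big(6w\|\xi\|^2+\sqrt{2wK}\,\Lambda\|\xi\|\big)\\
&\le h^2\big(21w\|\xi\|^2+\tfrac32\Lambda^2K\big).
\end{aligned}
$$

*Comparison with the optimum.* Since $q_x\in\mathcal Q$, we have $G(y_h)\le\mathrm{KL}(p_{y_h}\|q_x)$. Identity (9) now gives

$$
h\langle\xi,\zeta\rangle\le\big(e^{2h\Lambda}+\tfrac32h^2\Lambda^2\big)K-G(y_h)+22wh^2\|\xi\|^2.
$$

For $h\Lambda\le\frac14$, the coefficient of $K$ is at most $1+3h\Lambda$. Also $e^{-h\Lambda}L^*\ge L^*-h\Lambda L$. Taking expectations, with $\varepsilon=L-L^*$,

$$
\mathbb E\langle\xi,\zeta\rangle\le\frac{\varepsilon}{h}+4\Lambda L+22wh\,\mathbb E\|\xi\|^2.
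$$

Choose $h^{-1}=4\Lambda+\sqrt{22w\,\mathbb E\|\xi\|^2/\varepsilon}$, or let $h\to0$ if $\varepsilon=0$. The upper bound follows from $\varepsilon\le L$ and $2\sqrt{22}<10$. Repeat the argument with $-\xi$. ∎

### A.6 Stochastic sampling

**Proof of Theorem 6.** Let $P$ be the law on $C([0,1),M)$ of $X_t=Y_{\tau_t}$, where $Y$ is Brownian motion started from $p_1$. In this section $\mathbb E$ is expectation under $P$. The limit $X_1$ exists almost surely, and $(X_t,X_1)$ has the law of $(x_t,z)$. By time reversal (see De Bortoli et al., 2022), $X$ is a diffusion with generator $\beta_t(\frac12\Delta+\langle\nabla\log\rho_t,\nabla\rangle)$. Write $\mathrm dW$ for its driving Brownian increments, viewed in the tangent space.

The sampler has drift $2v=\beta_t(\nabla\log\rho_t+\zeta)$, where $\zeta_i=\mathbb E_{q_x^i}a_i-\mathbb E_{p_x}a_i$. Denote its law by $\widehat P$.

*Step 1: linearizing the change of measure.* Let $N_t=\int_0^t\sqrt{\beta_s}\,\langle\zeta_s(X_s),\mathrm dW_s\rangle$. Pinsker's inequality gives $\mathbb E\|\zeta_i\|^2\le2w_{i,t}L_{i,t}$, so

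$$
\tfrac12\mathbb E\langle N\rangle_1\le\mathcal L. \tag{12}
$$

Thus $N_t$ converges almost surely and in $L^2$. The field $\zeta$ is bounded on $[0,t]\times M$ for each $t<1$. By Girsanov's theorem, $\widehat P$ has density $D_t=\exp(N_t-\frac12\langle N\rangle_t)$ with respect to $P$ on $\mathcal F_t$. Fatou's lemma gives $\widehat P\ge D_1P$ on each $\mathcal F_t$. The monotone class theorem extends this to the full $\sigma$-field.

Let $f$ be the indicator of a Borel set $F\subseteq M$. Since $D_1\ge1+\log D_1$,

$$
p_1(F)-\widehat p_1(F)\le\mathbb E[(1-D_1)f(X_1)]\le-\mathbb E[N_1f(X_1)]+\mathcal L. \tag{13}
$$

Put $\phi_t(x)=\mathbb E[f(X_1)\mid X_t=x]$, which is smooth in $x$ and $C^1$ in $t<1$. The bounded martingale $\phi_t(X_t)$ converges to $f(X_1)$ and has increments $\sqrt{\beta_t}\langle\nabla\phi_t,\mathrm dW_t\rangle$. By the Itô isometry,

$$
\mathbb E[N_1f(X_1)]=\sum_i\int_0^1\beta_t\,\mathbb E\langle\nabla_i\phi_t,\zeta_i\rangle\,\mathrm dt,\qquad
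\int_0^1\beta_t\,\mathbb E\|\nabla\phi_t\|^2\,\mathrm dt\le\tfrac14. \tag{14}
$$

*Step 2: bounds on the test field.* Fix $t$ and $i$, and write $w=w_{i,t}$ and $\bar a_i=\mathbb E_{p_x}a_i$. Differentiating $\rho\phi=\int fk\,\mathrm dp_1$ in $x_i$ gives

$$
\nabla_i\phi=\operatorname{Cov}_{p_x}(f,a_i),\qquad
\nabla_i^2\phi=\operatorname{Cov}_{p_x}\Big(f,\frac{\nabla^2k_i}{k_i}\Big)-\nabla_i\phi\otimes\bar a_i-\bar a_i\otimes\nabla_i\phi .
$$

As $0\le f\le1$, we have $|\operatorname{Cov}(f,g)|\le\frac12\|g\|_\infty$ for every bounded $g$. Hence $\|\nabla_i\phi\|\le\frac12\sqrt w$ and $\|\nabla_i^2\phi\|_{\rm op}\le\frac32w$. Taking the trace gives, for every $z_i$,

$$
|\Delta_i\phi+\langle\nabla_i\phi,a_i\rangle|
=\Big|\operatorname{Cov}_{p_x}\Big(f,\frac{\Delta k_i}{k_i}\Big)+\langle\nabla_i\phi,a_i-2\bar a_i\rangle\Big|\le2w. \tag{15}
$$

*Step 3: cancellation in each factor.* Condition on the other coordinates $x_{-i}$. Given $z_i$, the coordinate $x_i$ is independent of $x_{-i}$. We therefore obtain a regular path on $M_i$ with kernel $k_i$, whose data law is that of $z_i$ given $x_{-i}$. Its posterior is the marginal posterior to which $q^i_x$ is fitted.

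If $\mathcal L=\mathcal L^*$, the fit is optimal on almost every such slice. Equations (11) and (15), averaged over $x_{-i}$, give

$$
|\mathbb E\langle\nabla_i\phi_t,\zeta_i\rangle|\le2w_{i,t}L_{i,t}.
$$

By (13) and (14), $p_1(F)-\widehat p_1(F)\le3\mathcal L$. Taking the supremum over $F$ proves (i).

For a general fit, apply Lemma 8 on each slice with $\xi=\nabla_i\phi_t$ and $\Lambda=2w_{i,t}$. Cauchy–Schwarz over $x_{-i}$, $i$ and $t$, together with (14), gives

$$
|\mathbb E[N_1f(X_1)]|\le16\,\mathcal L+10\sqrt{(\mathcal L-\mathcal L^*)/4}.
$$

With (13), this proves (ii).

*Step 4: early stopping.* Continue the sampler after $t_1$ with the true posteriors, and call the resulting law $\widetilde P$. This is an optimal fit if we take the classes after $t_1$ to contain every probability measure. By (i), its output is within $3\mathcal L^*$ of $p_1$ in total variation. By (12), $\mathrm{KL}(P\|\widetilde P)\le\mathcal L^*$.

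Let $g=\operatorname{dist}(X_{t_1},X_1)$ and $d_M=\operatorname{diam}(M)$. By (8),

$$
\mathbb E_{\widetilde P}\,g\le\mathbb Eg+\sqrt{2\mathcal L^*d_M\,\mathbb Eg}+d_M\mathcal L^*\le2\,\mathbb Eg+\tfrac32d_M\mathcal L^*.
$$

The triangle inequality and $W_1\le d_M\mathrm{TV}$ prove (iii). ∎

### A.7 Lower bounds for sampling

**Proof of Proposition 7(i).** Take $n=1$ and fix $z_0\in M$. The function $\log k_{1/2}(\cdot\mid z_0)$ is not constant. It therefore has positive inner product with some eigenfunction $f$, where $-\Delta f=\lambda f$, $\lambda>0$ and $|f|\le1$. The inner product stays positive for $t$ in a short compact interval $J$ around $\frac12$.

Use the true posteriors outside $J$. For $t\in J$, take

$$
\mathcal Q_t=\{q^y=(1-\epsilon)p_y+\epsilon\,\delta_{z_0}:\ y\in M\}.
$$

The posteriors have no atoms, so $\mathrm{KL}(p_x\|q^y)=\mathrm{KL}(p_x\|p_y)-\log(1-\epsilon)$. Hence $q_x=q^x$ is optimal and $\mathcal L^*=\Theta(\epsilon)$. As $\rho_t$ is constant, $\zeta=\epsilon\nabla\log k_t(\cdot\mid z_0)$ on $J$.

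In the notation of Section A.6, $\langle N\rangle_1\le C\epsilon^2$, so $\widehat P=D_1P$. The nonnegative variable $D_1-1-\log D_1$ has mean $\frac12\mathbb E\langle N\rangle_1$. Hence $\mathbb E|D_1-1-N_1|\le\mathbb E\langle N\rangle_1=O(\epsilon^2)$. The first identity in (14) holds for any bounded $f$, and here $\phi_t=e^{-\lambda\tau_t/2}f$. Integrating by parts,

$$
\int f\,\mathrm d(\widehat p_1-p_1)=\epsilon\int_J\beta_t\lambda e^{-\lambda\tau_t/2}\,\mathbb E\big[f(x_t)\log k_t(x_t\mid z_0)\big]\,\mathrm dt+O(\epsilon^2).
$$

The coefficient of $\epsilon$ is positive, and the left side is at most $2\,\mathrm{TV}(\widehat p_1,p_1)$. Let $\epsilon\to0$. ∎

**Proof of Proposition 7(ii).** Let $\nu$ be the uniform law. Choose a smooth nonzero $g$ with $\mathbb E_\nu g=0$ and $|g|\le1$, and put $p_1^\pm=(1\pm\epsilon g)\nu$. Let $\mathcal Q_t=\{q^y:y\in M\}$, where $q^y$ is the posterior at $(y,t)$ for uniform data.

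By the support argument of Section A.3, the unique optimum at $x$ is $q^x$ for both $p_1^+$ and $p_1^-$. The geodesic symmetry at $x$ preserves $q^x$ and reverses $\log_xz$, so $v=0$. Moreover,

$$
G(x)\le\chi^2(p_x^\pm\|q^x)=\frac{\epsilon^2\operatorname{Var}_{q^x}(g)}{(1\pm\epsilon\,\mathbb E_{q^x}g)^2}\le4\epsilon^2.
$$

Let $\mathbb E^0$ denote expectation for uniform data. Under it, $x_t$ is uniform by symmetry, so

$$
\mathbb E^\pm g(x_t)=\pm\epsilon\,\mathbb E^0[g(z)g(x_t)].
$$

The last expectation tends to $\mathbb E_\nu g^2$ as $t\to1$. Take $c=\frac12\mathbb E_\nu g^2$ and $t_*$ sufficiently close to $1$. ∎
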